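# Bang Arcs and Polylogarithmic Discretization for Analytic Nonlinear Affine Control Systems under a Strict Kelley Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
The paper concerns real-analytic nonlinear systems that are affine in several box-constrained controls. We assume a strict Kelley (generalized Legendre–Clebsch) condition of arbitrary intrinsic orders, which includes the commutation of certain vector fields. Nothing is assumed about the number or arrangement of bang, singular and chattering arcs. An extremal control satisfying this condition is shown to be analytic outside a countable set, and only polylog$(1/\varepsilon)$ of its bang arcs carry a switching function larger than $\varepsilon$. An analogous bound holds, uniformly over all meshes, for stationary piecewise polynomial controls of logarithmic degree. For problems with free endpoint, accuracy $\varepsilon$ in the cost and the state is therefore attained with polylog$(1/\varepsilon)$ parameters. If the objective is convex at a solution, a bisection rule finds an $\varepsilon$-optimal control in polylog$(1/\varepsilon)$ steps. For a fixed problem with rational polynomial data, convexity can be replaced by quadratic growth together with the Kelley condition for all controls along the whole optimal trajectory. An $\varepsilon$-optimal control is then computable in time polynomial in $\log(1/\varepsilon)$.

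**Keywords** Optimal control · Affine control systems · Singular arcs · Chattering · Adaptive discretization · Complexity

**Mathematics Subject Classification** 49M25 · 49N60 · 49K15 · 65Y20

## 1 Introduction

Error estimates for control-affine problems usually start from a hypothesis on the shape of the optimal control. The Euler scheme is analyzed in [1] for bang–bang solutions and in [7] for bang–singular–bang solutions. The second order schemes of [17, 18] require linear dynamics and bang–bang solutions. Veliov and Vuong [21] studied gradient methods for these schemes. They asked for more efficient methods, and named the missing error analysis for nonlinear systems as the main obstacle to going further. Exponential convergence of collocation is known for smooth solutions under coercivity assumptions that exclude affine problems [11]. Methods that detect the arcs numerically, such as [16], are designed for finitely many arcs.

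We consider the nonlinear problem

$$\text{minimize}\quad J(u):=g(x(T)) \tag{1}$$

subject to

$$\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x(0)=x_0,\qquad t\in[0,T], \tag{2}$$

$$u(t)\in[-1,1]^m, \tag{3}$$

with real-analytic data. Explicit time dependence and integral costs affine in $u$ are included by adding state variables. The measurable functions satisfying (3) are called admissible and form the set $\mathcal U$.

Solutions of such problems may switch infinitely often [8], and this behavior can be stable [15, 22]. Precise descriptions are available near particular singularities [15, 22, 23], but general results are qualitative. Sussmann's theorem for analytic problems gives analyticity on an open dense set of times [19]. Smoothness outside a countable set is proved in [4] for generic single-input systems, and in [3] for generic systems with controls in an even-dimensional ball. The approximation rates in [5] assume a rate of accumulation of the switching times.

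Our starting point is a step in the proof of [21, Lemma 3.4]. There the strict bang–bang property implies that the discrete gradient is small on only a bounded number of mesh cells. We prove a substitute that allows nonlinear dynamics, singular arcs and chattering: on any mesh, a switching function can both vanish and exceed $\varepsilon$ in modulus on only polylog$(1/\varepsilon)$ cells. The hypothesis is a local condition on Lie brackets, the strict Kelley condition of Definition 2.1. As in [21], the discrete feasible set is a product over cells and control components. Its factors, however, are sets of bounded polynomials of degree about $2\log_2(1/\varepsilon)$. We do not analyze the scheme of [17, 18] itself.

Section 2 proves the counting theorem. It also shows that an extremal satisfying the Kelley condition is analytic outside a countable set and has only polylog$(1/\varepsilon)$ bang arcs of height above $\varepsilon$. That section uses no convexity, optimality or boundary conditions, and different controls may have different orders.

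Section 3 returns to problem (1)–(3). Under the Kelley condition, $N$ parameters suffice for an error $\exp(-cN^{\alpha})$ in the cost and the state, with some $\alpha>0$ (Sect. 3.2). If $J$ is also convex at a solution, bisection finds a suitable mesh for the cost (Sect. 3.3). Section 3.4 gives a polynomial-time algorithm for non-convex problems with rational polynomial data, under quadratic growth and a uniform Kelley condition. Section 3.5 shows that the approximation result can fail if the Kelley condition is violated at a single point. Open problems are listed in Sect. 4.

Several tools are classical. The normal form is a version of Goh's transformation [9], and the energy argument is of Saint-Venant type [20]. The count of refinement steps follows an idea of Clarkson [6], and the convexification rests on the theory of Legendre forms [12]. The main new ingredient is a family of monotone quantities that controls oscillations even when the singular control crosses or violates the bounds (3).

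## 2 Switching Functions near Kelley Points

We write $[Y,Z]=DZ\,Y-DY\,Z$. For a vector field $Y$ let $\widehat Y(x,p)=(Y(x),-DY(x)^\top p)$ be the Hamiltonian field of $\langle p,Y(x)\rangle$. Then $[\widehat Y,\widehat Z]=\widehat{[Y,Z]}$ and $\widehat Y\langle p,Z\rangle=\langle p,[Y,Z]\rangle$. In this section $u\in\mathcal U$, and $\zeta=(x,p)$ is any solution on $[0,T]$ of

$$\dot\zeta=\widehat f_0(\zeta)+\sum_j u_j\widehat f_j(\zeta). \tag{4}$$

The *switching functions* are $\sigma_j=\langle p,f_j(x)\rangle$.

**Definition 2.1** Given $\bar\zeta=(\bar x,\bar p)$, let $F_0=\{j:\langle\bar p,f_j(\bar x)\rangle=0\}$ and put

$$f=f_0-\sum_{j\notin F_0}\operatorname{sgn}\langle\bar p,f_j(\bar x)\rangle f_j,\qquad f_{j,0}=f_j,\qquad f_{j,k+1}=[f,f_{j,k}],\qquad h_{j,k}=\langle p,f_{j,k}(x)\rangle .$$

We call $\bar\zeta$ a *Kelley point* if there are integers $q_j\ge1$, $j\in F_0$, with the following properties.

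* **(K1)** The fields $f_{j,k}$, $j\in F_0$, $0\le k<q_j$, commute pairwise near $\bar x$.
* **(K2)** Let $F_1=\{j\in F_0: h_{j,0}(\bar\zeta)=\dots=h_{j,q_j}(\bar\zeta)=0\}$. Either $F_1$ is empty, or the matrix
$$R_{ij}=\langle p,[f_{i,q_i},f_{j,q_j-1}](x)\rangle,\qquad i,j\in F_1,$$
is positive definite at $\bar\zeta$.

Condition (K2) is a strict form of the necessary conditions of [9, 13, 14]. It is required only at degenerate zeros of the switching functions.

**Remark 2.1** If only $\sigma_j$ vanishes at $\bar\zeta$, then (K1) holds automatically with $q_j=1$. In that case (K2) asks for a simple zero or for the classical strict Kelley inequality. For analytic data, Assumptions (A1) and (A3) of [21] give (K1) with all $q_j=1$, and $F_1=\emptyset$, along the solution. For the system $\ddot y=\phi(y)+u$ in $\mathbb R^m$ with cost $\int\ell(y)\,dt$, (K1) holds with all $q_j=2$. Here $R$ is formed from the Hessian in $y$ of $\ell+\langle p_{\dot y},\phi\rangle$. This includes Fuller's chattering example.

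A *mesh* $\mathcal T$ is a finite division of $[0,T]$ into closed intervals, called *cells*. A *block* is a union of consecutive cells. By $\mathcal U(\mathcal T,\nu)$, $\nu\ge1$, we denote the admissible controls that are polynomials of degree at most $\nu$ on each cell.

**Definition 2.2** The pair $(\zeta,u)$ is an *extremal* if $\sigma_ju_j=-|\sigma_j|$ a.e. for all $j$. It is *stationary in* $\mathcal U(\mathcal T,\nu)$ if $u$ belongs to this set and

$$\int_I\sigma_j(u_j-v)\,dt\le0 \tag{5}$$

for every $j$, every cell $I$, and every polynomial $v$ of degree at most $\nu$ with $|v|\le1$ on $I$.

In both cases $u_j=-\operatorname{sgn}\sigma_j$ on each cell on which $\sigma_j$ has no zero.

### 2.1 A Normal Form

**Lemma 2.1** *For every Kelley point $\bar\zeta$ there are a neighborhood $\mathcal O$, positive numbers $\lambda,\tau_0,C$, and an integer $d\ge1$ with the following properties. The functions $\langle p,f_j(x)\rangle$, $j\notin F_0$, have constant nonzero signs in $\mathcal O$. Let $\Omega$ be an interval with $|\Omega|\le\tau_0$ and $\zeta(\Omega)\subset\mathcal O$, on which $u_j=-\operatorname{sgn}\sigma_j$ for $j\notin F_0$. Then $\sigma_j$ has at most $q_j$ zeros in $\Omega$ for $j\in F_0\setminus F_1$.*

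*Suppose also that $\emptyset\ne F\subset F_1$ and that each $u_j$, $j\notin F$, is constant and equal to $\pm1$ on $\Omega$. Put*

$$s=\sum_{j\in F}\sum_{k\le q_j}|\sigma_j^{(k)}|,\qquad s_0=\sum_{j\in F}\sum_{k<q_j}|\sigma_j^{(k)}|.$$

*Then for $j\in F$ there are a sign $\vartheta_j$ and functions $r_j$, $w_{j,1},\dots,w_{j,q_j}$, $\gamma_{j,0},\dots,\gamma_{j,d}$ such that, with $w_{j,0}:=u_j-r_j$,*

$$\dot w_{j,k}=-w_{j,k-1}+O(s)\quad(1\le k\le q_j),\qquad w_{j,q_j}=O(s), \tag{6}$$

$$\sum_{j\in F}w_{j,q_j}\sigma_j^{(q_j)}\ge\lambda\sum_{j\in F}|\sigma_j^{(q_j)}|^2-Cs_0s, \tag{7}$$

$$\vartheta_jr_j\ge-1,\quad \gamma_{j,0}=1-\vartheta_jr_j,\quad \dot\gamma_{j,k}=\gamma_{j,k+1}+O(s)\ \ (k<d),\quad |\gamma_{j,d}|\le C\sum_{k<d}|\gamma_{j,k}|. \tag{8}$$

*For every interval $\Lambda\subset\Omega$ and every $\nu$ there is a polynomial $\pi_j$ of degree at most $\nu$ with*

$$|r_j-\pi_j|\le C\Big(2^{-\nu}+\int_\Lambda s\,dt\Big)\quad\text{on }\Lambda. \tag{9}$$

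*The functions $r_j$, $\gamma_{j,k}$, $w_{j,k}$ $(k\ge1)$ and $\sigma_j^{(k)}$ $(k\le q_j)$ are bounded and Lipschitz with constant $C$. They are the values along $\zeta$ of analytic functions determined by $\bar\zeta$, $F$ and the constant controls.*

*Proof* By (K1), $\sigma_j^{(k)}=h_{j,k}(\zeta)$ for $j\in F_0$ and $k\le q_j$. The bound on the number of zeros follows from Rolle's theorem.

For $i,j\in F$ let $c_{k,l}=[f_{i,k},f_{j,l}]$. The Jacobi identity gives $[f,c_{k,l}]=c_{k+1,l}+c_{k,l+1}$. Induction on $k+l$ and (K1) yield

$$c_{k,l}=0\quad(k+l\le q_i+q_j-2),\qquad c_{q_i+l,\,q_j-1-l}=(-1)^lc_{q_i,\,q_j-1}. \tag{10}$$

The commuting fields $X_{j,k}=\widehat f_{j,k}$, $j\in F$, $k<q_j$, are independent at $\bar\zeta$. Indeed, suppose that $\sum\alpha_{j,l}X_{j,q_j-1-l}(\bar\zeta)=0$, and take the least $l$ for which some $\alpha_{j,l}\neq0$. Applying this combination to $h_{i,q_i+l}$ and using (10), we get $\sum_jR_{ij}\alpha_{j,l}=0$ for all $i\in F$, where $\alpha_{j,l}=0$ if $l\ge q_j$. This contradicts (K2).

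Hence the functions $h=(h_{j,k})_{j\in F,\,k<q_j}$ have independent differentials. They are constant along all these fields. We can therefore choose analytic coordinates $(y,h,\eta)$ with

$$X_{j,k-1}=-\partial/\partial y_{j,k},\qquad 1\le k\le q_j .$$

Put $y^*=(y_{j,q_j})_{j\in F}$ and $h^*=(h_{j,q_j})_{j\in F}$.

Write (4) as $\dot\zeta=X+\sum_{j\in F}u_jX_{j,0}$. By (K1), $[X,X_{j,k-1}]=X_{j,k}$, that is, $\partial X/\partial y_{j,k}=-\partial/\partial y_{j,k+1}$ for $1\le k<q_j$. With $y_{j,0}:=u_j$ we obtain

$$\dot y_{j,k}=-y_{j,k-1}+A_{j,k}(y^*,h,\eta),\qquad \dot\eta=B(y^*,h,\eta),$$

where $A_{j,k}$ and $B$ are analytic. By (10), $h^*$ depends only on $(y^*,h,\eta)$, and $\partial h^*/\partial y^*=(R_{ij})_{i,j\in F}$. Let $y^*=Y(\eta)$ solve $h^*(y^*,0,\eta)=0$. Then

$$h^*=\bar R\,(y^*-Y(\eta))+O(|h|), \tag{11}$$

where $\bar R$ is an average of uniformly positive definite matrices. In particular $y^*-Y(\eta)=O(s)$. Thus $\dot\eta=B_0(\eta)+O(s)$, with $B_0(\eta)=B(Y(\eta),0,\eta)$.

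Starting from $Y_{j,q_j}=Y_j$, define

$$Y_{j,k-1}(\eta)=A_{j,k}(Y(\eta),0,\eta)-DY_{j,k}(\eta)B_0(\eta).$$

Put $w_{j,k}=y_{j,k}-Y_{j,k}(\eta)$ and $r_j=Y_{j,0}(\eta)$. Differentiation gives (6), and (11) gives (7).

In a small neighborhood, one of the two signs satisfies $\vartheta_jY_{j,0}\ge-1$. Let $\gamma_{j,k}=(B_0\cdot\nabla)^k(1-\vartheta_jY_{j,0})$. The ring of analytic germs is Noetherian, so for all large $d$ the germ $\gamma_{j,d}$ lies in the ideal generated by its predecessors. This proves (8).

Finally, let $\eta^\circ$ solve $\dot\eta^\circ=B_0(\eta^\circ)$ and agree with $\eta$ at the left end of $\Lambda$. Then $|\eta-\eta^\circ|\le C\int_\Lambda s$. If $\mathcal O$ and $\tau_0$ are small, $Y_{j,0}(\eta^\circ(t))$ is holomorphic and uniformly bounded in the disc of radius $2\tau_0$ about that end. Its Taylor polynomial satisfies (9).

There are finitely many choices of $F$ and of the constant controls, so the neighborhood and the constants can be chosen common to all of them. □

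The function $r_j$ plays the role of the singular control. It need not satisfy (3).

### 2.2 Monotone Quantities

Fix a compact set $\mathcal K$ of Kelley points and cover it by finitely many of the sets $\mathcal O$. Let $\mathcal N$ be a compact neighborhood of $\mathcal K$ within their union, and let $q\ge1$ be an integer bounding all the orders involved. From now on $\zeta([0,T])\subset\mathcal N$. We decrease $\tau_0\le1$ so that $\zeta$ maps every interval of length at most $\tau_0$ into one of the sets $\mathcal O$.

The positive constants $c,C,C_1,\dots$ depend only on $\mathcal K$, $T$ and the vector fields. We treat two cases together.

* **(E)** $(\zeta,u)$ is an extremal. We put $P=1$ and take any $\mu\ge0$. In this subsection every closed interval then counts as a block.
* **(D)** $(\zeta,u)$ is stationary in $\mathcal U(\mathcal T,\nu)$. We put $P=\nu^q$ and $\mu=2^{-\nu}$.

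A number $\tau\le\tau_0$ will be fixed in Proposition 2.1. A block $\Omega$ is *reduced* if $|\Omega|\le\tau$, it is mapped into one of the sets $\mathcal O$, and

$$F:=\{j:\sigma_j\text{ has a zero in }\Omega\}$$

is contained in the corresponding $F_1$. Its sub-blocks are reduced, with the same $\mathcal O$. If $F\ne\emptyset$, Lemma 2.1 applies.

Let $\mathcal Z$ be the list of those functions among $\sigma_j$ and $\gamma_{j,k}$ ($j\in F$, $k<d$) that have a zero in $\Omega$. The *rank* of $\Omega$ is the pair $(|F|,|\mathcal Z|)$, ordered lexicographically. It takes a bounded number of values. A sub-block on which some function of $\mathcal Z$ has no zero has smaller rank.

Fix a reduced block $\Omega$ with $F\neq\emptyset$. For $j\in F$ we define $z_j$ and $\rho_j\ge0$ as follows.

1. If $\gamma_{j,0}<0$ on $\Omega$, put $z_j=\vartheta_jw_{j,1}$ and $\rho_j=-\vartheta_jw_{j,0}=|w_{j,0}|$.
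2. If $\gamma_{j,0},\dots,\gamma_{j,k-1}\in\mathcal Z$ and $\gamma_{j,k}\notin\mathcal Z$ for some $1\le k<d$, put $z_j=\operatorname{sgn}(\gamma_{j,k})\gamma_{j,k-1}$ and $\rho_j=|\gamma_{j,k}|$.
3. Otherwise put $z_j=\rho_j=0$. Here either $\gamma_{j,0}>0$, or all $\gamma_{j,k}$ with $k<d$ belong to $\mathcal Z$.

In each case

$$\dot z_j=\rho_j+O(s). \tag{12}$$

We also define

$$\psi=\sum_{j\in F}\sum_{k=1}^{q_j}w_{j,k}\,\sigma_j^{(k-1)} .$$

A block $\Lambda\subset\Omega$ is *rich* if every function of $\mathcal Z$ has at least $q$ distinct zeros in $\Lambda$. For a rich block put

$$a=\Big(\sum_{j\in F}\int_\Lambda|\sigma_j^{(q_j)}|^2dt\Big)^{1/2},\qquad\delta_j=\int_\Lambda\rho_j\,dt .$$

By Rolle's theorem each $\sigma_j^{(k)}$, $k<q_j$, has a zero in $\Lambda$. Consequently

$$\max_\Lambda|\sigma_j^{(k)}|\le|\Lambda|^{q_j-k-1/2}a\quad(k<q_j),\qquad\int_\Lambda s\le C|\Lambda|^{1/2}a,\qquad\int_\Lambda s_0s\le C|\Lambda|a^2. \tag{13}$$

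**Lemma 2.2** *Let $\Lambda$ be rich. The following hold with constants independent of $\tau$.*

*(a) For every block $[t_1,t_2]\subset\Lambda$,*

$$\psi(t_2)-\psi(t_1)\ge\lambda\sum_{j\in F}\int_{t_1}^{t_2}|\sigma_j^{(q_j)}|^2dt-C_1a\Big(\tau a+\mu|\Lambda|+\sum_{j\in F}|\Lambda|^{q_j-1/2}\delta_j\Big).$$

*(b) $|z_j|\le\delta_j+C|\Lambda|^{1/2-q_j}a$ on $\Lambda$.*

*(c) There is $t_*\in\Lambda$, which is a mesh point in case (D), with $|\psi(t_*)|\le CP^2a(a+\mu|\Lambda|)$.*

*Proof* (a) By (6), the sum in $\dot\psi$ telescopes. With (7) this gives

$$\dot\psi\ge\lambda\sum_{j\in F}|\sigma_j^{(q_j)}|^2-\sum_{j\in F}\sigma_j(u_j-r_j)-Cs_0s .$$

In view of (13), it remains to bound $\int_{t_1}^{t_2}\sigma_j(u_j-r_j)$ from above. In case 1 this integral is at most $\delta_j\max_\Lambda|\sigma_j|\le|\Lambda|^{q_j-1/2}a\delta_j$.

In cases 2 and 3 we have

$$|r_j|\le1+\delta_j+C\int_\Lambda s\quad\text{on }\Lambda .$$

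In case 2 this follows by integrating (8) successively from zeros of $\gamma_{j,k-1},\dots,\gamma_{j,0}$. It is obvious if $\gamma_{j,0}>0$. If all $\gamma_{j,k}$ with $k<d$ have zeros, then $M=\sum_{k<d}\max_\Lambda|\gamma_{j,k}|$ satisfies $M\le C\tau_0M+C\int_\Lambda s$, and we may assume that $C\tau_0\le1/2$.

In case (E) let $v$ be the truncation of $r_j$ to $[-1,1]$. In case (D) let $v=\pi_j/\max\{1,\max_\Lambda|\pi_j|\}$, with $\pi_j$ from (9). In both cases

$$\int_{t_1}^{t_2}\sigma_j(u_j-v)\,dt\le0,\qquad|v-r_j|\le\delta_j+C(\mu+|\Lambda|^{1/2}a).$$

Since $\int_\Lambda|\sigma_j|\le|\Lambda|^{q_j+1/2}a$, claim (a) follows.

(b) Let $1\le k\le q_j$, and let $\phi\in C^{q_j-k}(\Lambda)$ vanish near the ends of $\Lambda$. Repeated integration by parts with (6) gives

$$\Big|\int_\Lambda\phi\,w_{j,k}\,dt\Big|\le C|\Lambda|^{1/2}a\sum_{l\le q_j-k}\|\phi^{(l)}\|_\infty. \tag{14}$$

Choose a smooth $\chi\ge0$, supported inside $\Lambda$, with $\int\chi=1$ and $|\chi^{(l)}|\le C|\Lambda|^{-1-l}$ for $l\le q$. Taking $\phi=\chi$ and $k=1$ we obtain $\min_\Lambda|z_j|\le C|\Lambda|^{1/2-q_j}a$ in case 1. In the other cases this minimum is zero. Now apply (12).

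(c) In case (E), take $\phi=\chi\sigma_j^{(k-1)}$ in (14). By (13), the derivatives of $\phi$ that occur are $O(|\Lambda|^{-1/2}a)$. Thus $|\int\chi\psi|\le Ca^2$, which proves the claim.

In case (D) we first select a cell. For each $j\in F$ divide $\Lambda$ into *$j$-pieces*: the individual cells containing a zero of $\sigma_j$, and the maximal runs of other cells. On each piece $u_j$ is a single polynomial. Any $4q$ consecutive pieces include $2q$ cells with zeros, hence contain $q$ distinct zeros. We can therefore group the pieces into consecutive *windows*, each with at most $8q$ pieces and at least $q$ distinct zeros of $\sigma_j$. If there are fewer than $4q$ pieces, the only window is $\Lambda$.

Call a piece *thin* if its length is less than $1/(16mq)$ times that of its window. For each $j$ the thin pieces have total length at most $|\Lambda|/(2m)$. Hence some cell $I$ lies, for every $j\in F$, in a $j$-piece $H_j$ that is not thin. The first estimate in (13), applied on the window, gives

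$$|\sigma_j^{(k-1)}|\le C|H_j|^{q_j-k+1/2}a\quad\text{on }H_j,\qquad 1\le k\le q_j. \tag{15}$$

On $H_j$ define polynomials by $Q_0=u_j-\pi_j$ and $\dot Q_k=-Q_{k-1}$, with $Q_k=w_{j,k}$ at the left end. By (6), (9) and (13),

$$|w_{j,k}-Q_k|\le C(a+\mu|\Lambda|),\qquad1\le k\le q_j .$$

As $w_{j,q_j}=O(s)$, we get $\|Q_{q_j}\|_{L^2(H_j)}\le C(a+\mu|\Lambda|)$. For a polynomial $Q$ of degree at most $\nu+q$ on an interval $H$, the Markov and Nikolskii inequalities state that

$$\|Q^{(l)}\|_\infty\le C\nu^{2l+1}|H|^{-l-1/2}\|Q\|_{L^2(H)},\qquad l\le q .$$

Therefore $|w_{j,k}|\le C\nu^{2q}|H_j|^{k-q_j-1/2}(a+\mu|\Lambda|)$ on $H_j$. Multiplication by (15) gives the required bound on all of $I$, in particular at its endpoints. □

Put $c_0=\lambda/(4mC_1)$. For a rich block define the set of *dominant* indices

$$D(\Lambda)=\{j\in F:\ |\Lambda|^{q_j-1/2}\delta_j>c_0a\}.$$

Apart from the term with $\mu$, only these indices can make $\psi$ decrease across $\Lambda$. The next result compensates for them by the increase of $z_j$.

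**Proposition 2.1** *There are constants $c_1,C_2>0$ such that the following holds for $\tau=c_1P^{-2}$. For $V\subset F$ put*

$$\Theta_V(t)=\operatorname{sgn}\psi(t)\,|\psi(t)|^{1/2}+\sum_{j\in V}z_j(t)+C_2\mu t .$$

*Let $\Lambda=[\alpha,\beta]$ be rich, let $D(\Lambda)\subset V$, and put $\Delta=\Theta_V(\beta)-\Theta_V(\alpha)$. Then*

$$\Delta\ge c\,a/P. \tag{16}$$

*If, moreover, $V=\emptyset$ or $D(\Lambda)$ contains an index whose order is maximal in $V$, then*

$$\Theta_V(\alpha)\le CP^2\Delta+C_2T\mu,\qquad\Theta_V(\beta)\ge-CP^2\Delta. \tag{17}$$

*Proof* We require $C_1\tau\le\lambda/4$ and put

$$b=\mu|\Lambda|+\tau^{1/2}\sum_{j\in D(\Lambda)}\delta_j,\qquad\varphi=\operatorname{sgn}\psi\,|\psi|^{1/2}.$$

Apply Lemma 2.2(a) on $\Lambda$, $[\alpha,t_*]$ and $[t_*,\beta]$. Together with part (c) this gives

$$\psi(\beta)-\psi(\alpha)\ge\tfrac\lambda2a^2-C_1ab,\qquad\varphi(\alpha)\le CP(a+b),\qquad\varphi(\beta)\ge-CP(a+b). \tag{18}$$

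We claim that

$$\varphi(\beta)-\varphi(\alpha)\ge ca/P-Cb. \tag{19}$$

Suppose first that $C_1b<\lambda a/4$. By (18), the interval $[\psi(\alpha),\psi(\beta)]$ contains an interval of length $\lambda a^2/4$ lying in $[-CP^2a^2,CP^2a^2]$. There the signed square root has derivative at least $c/(Pa)$, which gives (19). Otherwise $a\le Cb$ and $\psi(\beta)-\psi(\alpha)\ge-Cb^2$. Then (19) follows because the signed square root is increasing and Hölder continuous with exponent $1/2$.

By (12) and (13), $z_j(\beta)-z_j(\alpha)\ge\delta_j-C\tau^{1/2}a$. We add these inequalities for $j\in V$ to (19), and choose $c_1$ small and $C_2$ large. The result is

$$\Delta\ge\frac{ca}{2P}+\frac12\sum_{j\in V}\delta_j+\mu|\Lambda| .$$

This proves (16), and also $a+b+\sum_{j\in V}\delta_j\le CP\Delta$.

If $i\in D(\Lambda)$ has maximal order in $V$, then Lemma 2.2(b) gives

$$|z_j|\le\delta_j+C|\Lambda|^{1/2-q_i}a\le\delta_j+C\delta_i,\qquad j\in V .$$

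Now (17) follows from (18). For $V=\emptyset$ no estimate of $z_j$ is needed. □

### 2.3 The Counting Theorem

We can now prove the main result of the section.

**Theorem 2.1** *Let $\mathcal K$ be a compact set of Kelley points. There are a neighborhood $\mathcal N$ of $\mathcal K$ and constants $C,\kappa,L_0$, depending only on $\mathcal K$, $T$ and the analytic fields $f_0,\dots,f_m$, with the following property. Let $L\ge L_0$ be an integer and let $\mathcal T$ be any mesh. Let $(\zeta,u)$ be an extremal, or be stationary in $\mathcal U(\mathcal T,2L)$, with $\zeta([0,T])\subset\mathcal N$.*

*Then $[0,T]$ can be divided into at most $CL^\kappa$ blocks so that, on each block that is not a single cell, every $\sigma_j$ either has no zero or satisfies $|\sigma_j|\le2^{-L}$.*

*Proof* Put $\varepsilon=2^{-L}$ and $\mu=\varepsilon^2$. Note that $P\le(2L)^q$. First separate the cells that contain multiples of $\tau$. In each remaining block, separate the cells that contain zeros of $\sigma_j$, $j\in F_0\setminus F_1$. By Lemma 2.1 this gives $O(P^2)$ blocks, each a single cell or reduced.

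Reduced blocks with $F=\emptyset$ need no further division. As the number of ranks is bounded, it suffices to prove the following.

*Claim.* A reduced block $\Omega$ with $F\ne\emptyset$ can be divided into at most $C(P^2L)^{m+1}$ blocks, each of which is a single cell, or has smaller rank, or satisfies $|\sigma_j|\le\varepsilon$ for all $j\in F$.

Call a sub-block *full* if every function of $\mathcal Z$ has a zero in it. Starting from the left, repeatedly cut off the shortest full block. Each such block is a block of smaller rank, possibly empty, followed by one cell. The final remainder is empty or has smaller rank. Uniting the full blocks $2q$ at a time, we obtain consecutive rich blocks $\Lambda_1,\dots,\Lambda_M$ and a leftover part. The leftover part, and any individual $\Lambda_i$, can be divided into at most $4q$ blocks of the first two kinds.

For $V\subset F$, a *$V$-run* is a sequence of consecutive $\Lambda_i$ with $D(\Lambda_i)\subset V$. The whole sequence is an $F$-run. Consider any $V$-run. By (16), the values of $\Theta_V$ at the endpoints of its members are nondecreasing. They are also bounded in modulus by a constant.

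Put $\omega=2C_2T\mu$. The members for which both endpoint values lie in $[-\omega,\omega]$ are consecutive. On each of them, (13) and (16) give

$$|\sigma_j|\le a\le CP\mu\le\varepsilon,\qquad j\in F,$$

if $L_0$ is large. Their union is thus one block of the third kind. With at most two exceptions, every other member has both values above $\omega$ or both below $-\omega$.

If $V\neq\emptyset$, fix $j_*\in V$ of maximal order, and call a member *active* if $j_*\in D(\Lambda_i)$. If $V=\emptyset$, call all members active. By (17), an active member above $\omega$ multiplies $\Theta_V$ by at least $1+c/P^2$. An active member below $-\omega$ divides $|\Theta_V|$ by at least this factor. Hence there are at most $CP^2\log(C/\omega)\le CP^2L$ active members of these two types.

Remove them, the two exceptions, and the block of the third kind. If $V=\emptyset$, nothing remains. Otherwise there remain at most $CP^2L$ runs for the set $V\setminus\{j_*\}$. Induction on $|V|$ proves the claim. □

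The proof also shows that all final blocks other than single cells are reduced.

### 2.4 Regularity of Extremals

A *bang arc* of $u_j$ is a connected component of $\{t:\sigma_j(t)\ne0\}$. Its *height* is the supremum of $|\sigma_j|$ over it.

**Theorem 2.2** *Let the fields be analytic, and let $(\zeta,u)$ be an extremal such that every $\zeta(t)$, $t\in[0,T]$, is a Kelley point.*

*(a) For $0<\varepsilon\le1/2$, at most $C\log^\kappa(1/\varepsilon)$ bang arcs have height greater than $\varepsilon$.*

*(b) After a change on a null set, $u$ is analytic outside a closed countable set $\Sigma$. Moreover, a derived set $\Sigma^{(N)}$ of some finite order $N$ is empty.*

In Fuller's example the heights decrease geometrically, so a logarithmic factor in (a) is unavoidable.

*Proof* Take $\mathcal K=\zeta([0,T])$.

(a) Use Theorem 2.1 with the least $L\ge L_0$ for which $2^{-L}\le\varepsilon$. Choose a mesh on whose cells each $\sigma_j$ varies by at most $\varepsilon$. A point with $|\sigma_j|>\varepsilon$ then lies in a block free of zeros of $\sigma_j$. Thus each arc of $u_j$ in question contains a whole block.

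(b) Let $\Sigma$ consist of the times that have no neighborhood on which each $\sigma_j$ is either free of zeros or identically zero. Near any other time, either all controls are constant, or Lemma 2.1 applies with $s=0$. In the latter case (6) gives $u_j=r_j=Y_{j,0}(\eta)$ for $j\in F$, with $\dot\eta=B_0(\eta)$. So $u$ is analytic outside $\Sigma$.

Interiors of reduced intervals cover all but finitely many times. It therefore suffices to show, by induction on the rank, that a derived set of $\Sigma$ of bounded order misses the interior of each reduced interval $\Omega$. This is clear if $F=\emptyset$.

Suppose that the order $N$ works for all smaller ranks. All sets below are intersected with the interior of $\Omega$. Every function of $\mathcal Z$ vanishes on $\Sigma^{(N)}$, since otherwise a point of this set would have a neighborhood of smaller rank. By Rolle's theorem $s=0$ on $\Sigma^{(N+1)}$, and so $w_{j,q_j}=0$ there.

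If $k\ge2$ and zeros of $w_{j,k}$ accumulate at a point where $s=0$, then (6) shows that $w_{j,k-1}$ vanishes at that point. Consequently all $w_{j,k}$ with $k\ge1$ vanish on $\Sigma^{(N+q)}$. So does $\Theta_F$, taken with $\mu=0$.

If $\Sigma^{(N+q)}$ contained $q+2$ points, their convex hull would be rich, and (16) would give $a=0$. By (13), all $\sigma_j$ with $j\in F$ would vanish on this hull. That is impossible, because its interior meets $\Sigma$. Hence the order $N+q+1$ works for $\Omega$. □

## 3 The Nonlinear Affine Optimal Control Problem

We now apply Theorem 2.1 to problem (1)–(3). Its version for extremals shows that a small mesh exists. Its version for stationary controls bounds the work of finding one.

### 3.1 Notations and Assumptions

**Assumption A1** The data $f_0,\dots,f_m,g$ are analytic on an open set. For all $u\in\mathcal U$ the solution $x[u]$ of (2) exists on $[0,T]$ and stays in a fixed compact subset of it.

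Let $\zeta[u]$ solve (4) with $x(0)=x_0$ and $p(T)=\nabla g(x(T))$. We use the following standard facts. The corresponding switching function $\sigma[u]$ is the $L^2$-gradient of $J$, and it is Lipschitz in $t$, uniformly in $u$. The second derivative of $J$ is bounded on $\mathcal U$. The set $\mathcal U$ is weak\* compact, and $u\mapsto\zeta[u]$ is continuous from the weak\* topology to the uniform one. In particular, the minimal value $\hat J$ is attained, and optimal controls generate extremals.

Put $\|v\|_w=\max_t|\int_0^tv|$. Integration by parts and Gronwall's inequality give, for $u,v,u'\in\mathcal U$,

$$\|x[u]-x[v]\|_\infty+|J(u)-J(v)|+|\langle\sigma[u'],u-v\rangle|\le C\|u-v\|_w. \tag{20}$$

**Assumption A2** For every optimal control $\hat u$ and every $t\in[0,T]$, the point $\zeta[\hat u](t)$ is a Kelley point.

These points form a compact set $\mathcal K$. We take $\mathcal N$ and $\kappa$ from Theorem 2.1. Constants may now depend on all the data of the problem.

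### 3.2 Piecewise Polynomial Discretization

**Theorem 3.1** *Let (A1) and (A2) hold, and let $\hat u$ be optimal. For every sufficiently large integer $L$ there is $v\in\mathcal U$, consisting of at most $CL^\kappa$ polynomial pieces of degree at most $L$, such that*

$$\|v-\hat u\|_w+\|x[v]-x[\hat u]\|_\infty+J(v)-\hat J\le CL^\kappa2^{-L}.$$

Thus $N$ coefficients and breakpoints suffice for an error $C\exp(-cN^{1/(\kappa+1)})$. No convexity or second order sufficient condition is needed.

*Proof* Put $\varepsilon=2^{-L}$ and $\ell=\varepsilon^{2^q}$. Apply Theorem 2.1 to $\hat u$, with $(q+1)2^qL$ in place of $L$ and with cells shorter than $\varepsilon$. On blocks shorter than $\varepsilon$ put $v=0$. Any other block $\Omega$ is reduced, and $|\sigma_j|\le\ell^{q+1}$ on it for $j\in F$. For $j\notin F$ we keep the constant $v_j=\hat u_j$.

Let $j\in F$. Since $\sigma_j^{(q_j)}$ is Lipschitz, Taylor's formula on intervals of length $\ell$ gives $\sigma_j^{(k)}=O(\ell^{q_j+1-k})$ for $k\le q_j$. Hence $s=O(\ell)$ on $\Omega$.

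A function with bounded Lipschitz constant on an interval of length at least $\theta$ is $O(\theta)$ if its integrals over all subintervals are $O(\theta^2)$. Applying this to (6), downwards from $k=q_j$, we obtain $w_{j,k}=O(\varepsilon^{2^k})$ for $k\ge1$. So the integrals of $\hat u_j-r_j$ over subintervals of $\Omega$ are $O(\varepsilon^2)$. Since $r_j$ is Lipschitz and $|\hat u_j|\le1$, it follows that $|r_j|\le1+C\varepsilon$.

Take $\pi_j$ from (9) with $\nu=L$, and put $v_j=\pi_j/\max\{1,\max_\Omega|\pi_j|\}$. Then $v_j-r_j=O(\varepsilon)$. Each block contributes $O(\varepsilon)$ to $\|v-\hat u\|_w$, and (20) completes the proof. □

### 3.3 Adaptive Refinement

The following method needs no information about the arcs or the orders $q_j$. Its stopping test uses the gap function of the conditional gradient method,

$$\Gamma(u)=\max_{v\in\mathcal U}\langle\sigma[u],u-v\rangle=\sum_j\int_0^T\big(|\sigma_j[u]|+\sigma_j[u]\,u_j\big)\,dt .$$

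**Algorithm ARM** (adaptive refinement method).

**Step 0:** Choose $L$. Set $\varepsilon=2^{-L}$ and $\mathcal T=\{[0,T]\}$.

**Step 1:** Find a minimizer $u$ of $J$ on $\mathcal U(\mathcal T,2L)$.

**Step 2:** If $\Gamma(u)\le\varepsilon^{1/3}$, stop.

**Step 3:** Bisect every cell longer than $\varepsilon T$ on which some $\sigma_j[u]$ takes both a value above $\varepsilon$ and a value below $-\varepsilon$. Return to Step 1.

**Assumption A3** There is an optimal control $\hat u$ such that

$$J(u)-\hat J\le\langle\sigma[u],u-\hat u\rangle$$

for all $u\in\mathcal U$ with $J(u)$ sufficiently close to $\hat J$.

This holds if $J$ is convex. For quadratic $J$ it follows from the convexity at $\hat u$ used in [21].

**Theorem 3.2** *Let (A1)–(A3) hold. For all sufficiently large $L$, the ARM stops after at most $CL^{\kappa+1}$ iterations. Its last mesh has at most $CL^{2\kappa+1}$ cells, and its output satisfies*

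$$J(u)-\hat J\le\Gamma(u)\le2^{-L/3}.$$

*Proof* Admissible polynomials are $L^1$-dense in $\mathcal U$. Hence the minimal values in Step 1 tend to $\hat J$ as $L\to\infty$, uniformly in the mesh. By compactness, for large $L$ every minimizer satisfies $\zeta[u]([0,T])\subset\mathcal N$, as well as the inequality in (A3). The latter gives $J(u)-\hat J\le\Gamma(u)$.

Each minimizer is stationary, and a cell bisected in Step 3 must be one of the single-cell blocks of Theorem 2.1. So an iteration adds at most $CL^\kappa$ cells.

Take $v$ from Theorem 3.1. Call a dyadic subinterval of $[0,T]$ *critical* if it is longer than $\varepsilon T$ and has a breakpoint of $v$ in its interior. There are at most $CL^{\kappa+1}$ critical intervals. Redefine $v$ as zero on the dyadic intervals of length $\varepsilon T$ that have a breakpoint in their interior. We still have $\|v-\hat u\|_w\le CL^\kappa\varepsilon$, and $v$ is now a polynomial on every non-critical cell that the algorithm can produce.

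Suppose that at some iteration no critical cell meets the criterion of Step 3. On a non-critical cell $I$, (5) gives $\int_I\sigma_j(u_j-v_j)\le0$. On a critical cell, each $\sigma_j$ satisfies $\sigma_j\ge-\varepsilon$ throughout or $\sigma_j\le\varepsilon$ throughout. In the first case (5) gives

$$\int_I\sigma_j(u_j-v_j)\,dt\le\int_I\sigma_j(-1-v_j)\,dt\le2\varepsilon|I|,$$

and the second case is symmetric. By (A3) and (20),

$$J(u)-\hat J\le\langle\sigma[u],u-v\rangle+\langle\sigma[u],v-\hat u\rangle\le CL^\kappa\varepsilon. \tag{21}$$

A conditional gradient step of length $\theta\in[0,1]$ shows that $\hat J\le J(u)-\theta\Gamma(u)+C\theta^2$. As $\Gamma$ is bounded, this implies $\Gamma(u)^2\le C(J(u)-\hat J)$. So (21) forces termination in Step 2 when $L$ is large.

Every iteration except the last therefore bisects a critical interval, and no interval is bisected twice. □

### 3.4 Implementation for Non-convex Problems

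Theorem 3.2 counts exact minimizations. We now count bit operations and remove (A3). Besides (A1), we assume the following for an optimal control $\hat u$.

**Assumption B1** The data $f_0,\dots,f_m,g$ are polynomials with rational coefficients, and $x_0$, $T$ are rational.

**Assumption B2** With the brackets formed from $f=f_0$, there are orders $q_1,\dots,q_m\ge1$ such that all $f_{j,k}$, $k<q_j$, commute. The full $m\times m$ matrix $R$ is positive definite along $\zeta[\hat u]$.

**Assumption B3** For each integer $k\ge0$ there is $C_k$ such that

$$\Big|\int_0^Tt^k(u-\hat u)\,dt\Big|^2\le C_k\,(J(u)-\hat J)\qquad\text{for all }u\in\mathcal U .$$

Assumption (B3) follows from quadratic growth of $J$ on $\mathcal U$ in the $L^1$-norm. It also follows from quadratic growth in the weaker norm $\|y\|_2+|y(T)|$, where $y(t)=\int_0^t(u-\hat u)$, which is used for singular arcs in [2].

Under (B2), adding constant multiples of the $f_i$ to $f$ does not change $f_{j,k}$ for $k\le q_j$. Hence every point at which the full matrix $R$ is positive definite is a Kelley point.

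Let $\Pi u$ be the vector of the moments $\int_0^Tt^ku_j\,dt$, $0\le k<N$, $1\le j\le m$. Put

$$J_\xi(u)=J(u)+K|\Pi u-\xi|^2,$$

and denote the gradient of $J_\xi$ by $\sigma_\xi[u]$.

**Lemma 3.1** *Under (A1) and (B2) there are integers $N,K\ge1$ and numbers $\rho,c>0$ with the following property. On the set $\mathcal W=\{u\in\mathcal U:|\Pi(u-\hat u)|\le3\rho\}$, the matrix $R$ is uniformly positive definite along $\zeta[u]$. Moreover, for all $\xi$ and all $u,u'\in\mathcal W$,*

$$J_\xi(u')-J_\xi(u)-\langle\sigma_\xi[u],u'-u\rangle\ge c\,\|\sigma_\xi[u']-\sigma_\xi[u]\|_\infty^2. \tag{22}$$

*Proof* For $u$ in a weak\* neighborhood of $\hat u$ we have $R\ge\lambda I$ along $\zeta[u]$, with some $\lambda>0$. Fix such a $u$. Let $\delta\zeta$ and $\delta\sigma$ be the derivatives of $\zeta[u]$ and $\sigma[u]$ in a direction $v$.

Let $A(t)$ be the Jacobian of the right-hand side of (4), and put $b_{j,k}(t)=\widehat f_{j,k}(\zeta(t))$. By (B2), $\dot b_{j,k}=Ab_{j,k}+b_{j,k+1}$ for $k<q_j$. Define $y_{j,0}=v_j$ and $\dot y_{j,k}=-y_{j,k-1}$, $y_{j,k}(0)=0$. Put

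$$y=(y_{j,q_j})_j,\qquad y_T=\sum_j\sum_{k=1}^{q_j}|y_{j,k}(T)|,\qquad e=\delta\zeta+\sum_j\sum_{k=1}^{q_j}y_{j,k}b_{j,k-1}.$$

Then $\dot e=Ae+\sum_jy_jb_{j,q_j}$. The state and costate parts of $e$ satisfy $e_x(0)=0$ and $e_p(T)=\nabla^2g\,e_x(T)+O(y_T)$. The matrix $A$ is block triangular and the $b_{j,q_j}$ are Lipschitz. One integration by parts therefore gives

$$\|e\|_\infty\le C(\|y\|_w+y_T).$$

By (10), $\delta\sigma_i^{(k)}=Dh_{i,k}\,e$ for $k<q_i$, and $\delta\sigma_i^{(q_i)}=Dh_{i,q_i}\,e+(Ry)_i$. Integrating $\int v_i\,\delta\sigma_i$ by parts $q_i$ times, we find

$$J''(u)(v,v)\ge\lambda\|y\|_2^2-C(\|y\|_2+y_T)(\|y\|_w+y_T).$$

Integration is a compact operator from $L^2$ to $C[0,T]$. Also, the moments of $y$ and the numbers $y_{j,k}(T)$ are linear combinations of moments of $v$. So for any $\theta>0$ and all large $N$,

$$\|y\|_w+y_T\le\theta\|y\|_2+C_N|\Pi v| .$$

Fix a small $\theta$. Then take $N$ large enough for this estimate, and such that $\mathcal W$ lies in the chosen weak\* neighborhood for some $\rho>0$. For large $K$ we obtain on $\mathcal W$

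$$J_\xi''(u)(v,v)\ge c(\|y\|_2+|\Pi v|)^2,\qquad\|\delta\sigma_\xi\|_\infty\le C(\|y\|_2+|\Pi v|).$$

Integration along the segment from $u$ to $u'$ gives (22). □

**Theorem 3.3** *For every fixed problem satisfying (A1) and (B1)–(B3) there is a deterministic algorithm that, given an integer $M\ge1$, computes an admissible piecewise polynomial control $u$ with*

$$J(u)-\hat J\le2^{-M},$$

*and computes $\hat J$ to within $2^{-M}$. The number of bit operations is polynomial in $M$.*

The algorithm uses finitely many rational constants that depend on the problem but not on $M$. These include a rough approximation of $\hat u$.

*Proof* Put $\hat\xi=\Pi\hat u$ and $E(\xi)=\min_{\mathcal U}J_\xi$. By (B3), $J(u)-\hat J\ge c|\Pi u-\hat\xi|^2$. Hence, for some $c_2>0$,

$$c_2|\xi-\hat\xi|^2\le E(\xi)-\hat J\le K|\xi-\hat\xi|^2. \tag{23}$$

We first show that, for $\xi$ near $\hat\xi$, the value $E(\xi)$ and a nearly minimizing control can be computed in time polynomial in the number of digits.

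*1. Uniformity in $\xi$.* Minimizing $J_\xi$ is a problem of the form (1)–(3), with time and the running moments as additional states. The new components of the controlled fields depend only on time. So the commutation relations and the matrix $R$ are unchanged.

Choose a small rational $\rho_0>0$. By (B3) and the density of polynomials, for $|\xi-\hat\xi|\le3\rho_0$ and large $L$ every minimizer of $J_\xi$ on $\mathcal U$, or on any $\mathcal U(\mathcal T,2L)$, satisfies $|\Pi u-\hat\xi|\le\rho$. The corresponding extended trajectories lie in one compact set of Kelley points. Moreover, (22) gives the inequality of (A3) at these minimizers.

The proofs of Theorems 3.1 and 3.2 thus apply with constants independent of $\xi$. Omit Step 2 of the ARM and perform $CL^{\kappa+1}$ iterations, with $C$ large. At least one of them bisects no critical interval, so that (21) holds for $J_\xi$. The discrete minimal values do not increase. The last one is therefore within $CL^\kappa2^{-L}$ of $E(\xi)$.

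*2. Finite precision.* Fix a rational polynomial control $\bar u$ with $\max_j\|\bar u_j\|_\infty<1$ and $|\Pi\bar u-\hat\xi|<\rho$. We may take $\rho$ rational. Adding the constraint $|\Pi(u-\bar u)|\le2\rho$ in Step 1 does not change the minimizers. By (22), it makes the problem convex.

Use Chebyshev coefficients on each cell as variables. The feasible set then lies in a ball of polynomial radius, and contains a ball of inverse polynomial radius about $\bar u$. Separation from it reduces to real root isolation and one quadratic inequality.

A polynomial of degree $2L$ that is bounded by one on a cell $I$ is uniformly bounded in a complex neighborhood of $I$ of width $c|I|/L^2$. Hence $O(L^2)$ Taylor steps per cell, forward for $x$ and backward for $p$, give $J_\xi$, its gradient and a piecewise polynomial approximation of $\sigma_\xi$. The time is polynomial in $L$ and the number of required digits.

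For a convex body with known inner and outer balls, the ellipsoid method reduces approximate linear optimization to approximate separation in polynomial time [10, Chap. 4]. Apply it to the truncated epigraph of $J_\xi$, and move the result slightly towards $\bar u$. This gives a feasible $\tilde u$ whose value is within $c\varepsilon^2$ of the discrete minimum, for any fixed $c>0$.

By (22) we can then compute a piecewise polynomial $\tilde\sigma$ within $\varepsilon$ of the switching function of an exact minimizer. Perform Step 3 with $\tilde\sigma$ and the threshold $2\varepsilon$. Every bisected cell meets the original criterion. On the other cells longer than $\varepsilon T$, the proof of (21) holds with $3\varepsilon$ in place of $\varepsilon$. All the bounds of part 1 remain valid.

*3. Locating $\hat\xi$.* Start from a fixed rational $\xi_0$ with $|\xi_0-\hat\xi|\le\rho_0$. Suppose that $|\xi_k-\hat\xi|\le\rho_k:=2^{-k}\rho_0$. Take a rational $\theta\rho_k$-net of the ball of radius $\rho_k$ about $\xi_k$. Evaluate $E$ on it to within $\theta^2\rho_k^2$, and let $\xi_{k+1}$ be the best point. By (23),

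$$c_2|\xi_{k+1}-\hat\xi|^2\le(K+2)\theta^2\rho_k^2 .$$

For a fixed small $\theta$ this gives $|\xi_{k+1}-\hat\xi|\le\rho_{k+1}$. The size of the net does not depend on $k$.

After $O(M)$ rounds we have $E(\xi_k)\le\hat J+2^{-M-2}$. Compute $u$ with $J_{\xi_k}(u)\le E(\xi_k)+2^{-M-2}$. Since $J\le J_{\xi_k}$, this control and an evaluation of $J(u)$ to within $2^{-M-1}$ give the result. □

### 3.5 An Example

Assumption (A2) cannot be omitted from Theorem 3.1, even for a convex problem with polynomial data and one control.

**Example 3.1** On $[0,1]$ put $s=1-t$ and consider

$$\text{minimize}\quad\frac12\int_0^1(\mathcal Dy)^2\,dt,\qquad y'''=u\in[-1,1],\qquad\mathcal Dy=\Big(s^2\frac d{dt}+6s\Big)^2y+y .$$

The initial values are those of $\hat y=\alpha s^6\sin(1/s)$, where $\alpha>0$ is so small that $|\hat y'''|<1$.

With $\theta=1/s$ and $Y=s^{-6}y$ we have $\mathcal Dy=s^6(Y_{\theta\theta}+Y)$. So $\hat y$ is the unique solution and $\hat J=0$. Along it, (K1) holds with order one and $R=s^8$. All its points with $t<1$ are Kelley points.

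Let $J(v)\le\varepsilon$. Variation of constants gives

$$|Y(\theta)-\alpha\sin\theta|\le\int_0^t(1-t')^{-8}|\mathcal Dy|\,dt'\le\theta^8\sqrt{2\varepsilon}.$$

For small $\varepsilon$, the function $y$ therefore changes sign at least $c\varepsilon^{-1/16}$ times. By the mean value theorem so does $v=y'''$, with a smaller $c$. If $v$ consists of $N$ polynomial pieces of degree at most $\nu$, then $N(\nu+1)\ge c\varepsilon^{-1/16}$.

## 4 Concluding Remarks

For analytic affine systems, the strict Kelley condition bounds the number of significant bang arcs, both for extremals and for their piecewise polynomial discretizations. This yields an error analysis for nonlinear problems without a hypothesis on the switching structure. Several questions remain.

First, our exponent $\kappa$ is large and depends on the Noetherian index $d$. We do not know its best value, and we make no claim about practical running times. Also, Theorem 3.1 approximates the control only in the norm $\|\cdot\|_w$.

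Second, (K1) excludes simultaneous zeros of the switching functions of non-commuting fields. It also excludes singular arcs whose higher order is only local. General polytopes as control sets, such as the triangle in [23], are not covered.

Third, Sect. 2 applies to extremals with arbitrary boundary conditions, whereas Sect. 3 needs a free endpoint. It is open whether Theorem 3.3 extends to terminal constraints, and whether it holds without the growth condition (B3).
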